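# Neighborhood VAR: A short proof of estimation consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood vector autoregression (NVAR) of Hu, Ranganathan, Shao and Deng regresses each time series on the series within a given distance of it, and selects that distance by a Bayesian information criterion. Their main theorem states that the selected distance is consistent. We give a short, self-contained proof of this theorem and of the accompanying error rates, over the whole range of dimensions allowed by their polynomial and exponential moment conditions. The proof uses one maximal inequality for independent sums and one completion of a square. The printed hypotheses need some corrections, and we show by counterexamples that the theorem is false without them.

## 1 Introduction

Large collections of time series arise in hydrology, economics and network science, where an unrestricted vector autoregression (VAR) often has more coefficients than the data can determine. One remedy is penalization (e.g. Basu and Michailidis, 2015; Kock and Callot, 2015). Another is to impose known structure (e.g. Zhu et al., 2017; Zheng and Cheng, 2021).

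Guo et al. (2016) arrange the series on a line and select a bandwidth by a marginal Bayesian information criterion (BIC). Hu et al. (2022) replace the line by a metric space and the band by a neighborhood. Their consistency proof follows that of Guo et al. It treats small and large neighborhoods by separate partitioned regressions and compares sample and population projection matrices. It also rests on three lemmas quoted from Guo et al., which include Nagaev-type tail bounds for sample covariances of the dependent process.

In this article, we prove the theorem in two steps.

1. We bound the *expectation* of the largest error in the sample second moments. By the triangle inequality, it suffices to do this for lagged products of innovations, and these split into two independent sums. No concentration inequality for dependent variables is needed.
2. We expand each residual sum of squares around the true coefficients. The resulting inequality excludes both small and large neighborhoods and also gives the error rates. No projection or matrix inverse is needed.

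The individual devices are classical. Expanding sample covariances in innovation products is standard for linear processes (e.g. Phillips and Solo, 1992). The closest high-dimensional work is by Bhattacharjee and Bose (2014) and by Mendes and Lopes (2023), who allow dependent innovations but a narrower range of dimensions. Summing norm bounds over lags is familiar from Wu (2005), and splitting into independent subsums from Hoeffding (1963). Truncation for stretched exponential tails goes back to Nagaev (1969), and the bound on an expected maximum is as in Boucheron et al. (2013, Section 2.5). The second step is a form of the basic inequality of least squares (e.g. Ziemann et al., 2023, Section 6). Our contribution is to combine these so that the earlier lemmas and the projection analysis become unnecessary.

Section 2 sets out the model and Section 3 states the theorems. Section 4 gives the counterexamples, which the proofs do not use, and Section 5 concludes. The complete proofs are in Appendices A and B.

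## 2 The Model

Let $\mathbf y(t)\in\mathbb R^p$, with $p\ge2$, be the stationary causal solution of

$$\mathbf y(t)=A_1\mathbf y(t-1)+\dots+A_q\mathbf y(t-q)+\mathbf e(t),\tag{1}$$

observed at $t=1,\dots,n$. The order $q$ is fixed, while $p$ and the parameters may depend on $n$. Constants are free of $n$ and $p$, and $C$ may change from line to line. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|_{\max}$ is the largest absolute entry. For vectors, $\|\cdot\|$ is the Euclidean norm.

### 2.1 Construction of Neighborhood

Each series is attached to a sensor in a metric space, and $D(i,j)$ is the distance between sensors $i$ and $j$. Put

$$\mathcal N_i^d=\{j:D(i,j)\le d\},\qquad \tau_i^d=|\mathcal N_i^d|.$$

The NVAR($q$) model requires $A_l(i,j)=0$ for $j\notin\mathcal N_i^{d_0}$. Here $d_0$ is the smallest element of $\{1,\dots,d_{\max}\}$ with this property. Write $\tau_0=\max_i\tau_i^{d_0}$ and $\tau_{\max}=\max_i\tau_i^{d_{\max}}$.

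### 2.2 Parameter Estimation

Let $a_i\in\mathbb R^{pq}$ be the $i$th row of $(A_1,\dots,A_q)$. Regress $y_i(t)$, for $q<t\le n$, on the $q$ lags of the series in $\mathcal N_i^d$. Let $\hat a_i(d)\in\mathbb R^{pq}$ be the least squares coefficients padded with zeros, and let $\mathrm{RSS}(d,i)$ be the residual sum of squares. The criterion is

$$\mathrm{BIC}(d,i)=\log\mathrm{RSS}(d,i)+\omega\tau_i^d,\qquad \omega=\frac{qC_n\log(p\vee n)}{n}.\tag{2}$$

Let $\hat d_i$ be its smallest minimizer over $1\le d\le d_{\max}$, and put $\hat d=\max_i\hat d_i$. The estimate $(\hat A_1,\dots,\hat A_q)$ has rows $\hat a_i(\hat d)$.

## 3 Theoretical Properties of Estimation Consistency

Stack $\mathbf y(t),\dots,\mathbf y(t-q+1)$ into $\tilde{\mathbf y}(t)$. Then (1) becomes

$$\tilde{\mathbf y}(t)=\tilde A\tilde{\mathbf y}(t-1)+J\mathbf e(t),$$

where $\tilde A$ is the companion matrix and $J=(I_p,0,\dots,0)^T$. Conditions 1–4 are numbered as in Hu et al. (2022).

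- *Condition 1.* $\|\tilde A\|_2\le C$ and $\|\tilde A^{j_0}\|_2\le\delta^{j_0}$, for a constant $\delta\in(0,1)$ and a fixed integer $j_0\ge1$.
- *Condition 1′.* $\|\tilde A^{j_0}\|_2\le\delta^{j_0}$, $\|\tilde A\|_\infty\le C$ and $\|\tilde A^{j_0}\|_\infty\le\delta^{j_0}$, for such $\delta$ and $j_0$.
- *Condition 2.* $C_n\to\infty$. If $d_0\ge2$, then some row $i_*$ satisfies
$$\gamma^2:=\sum_{l=1}^q\sum_{j\notin\mathcal N_{i_*}^{d_0-1}}A_l(i_*,j)^2\ \gg\ \frac{C_n\tau_{i_*}^{d_0}\log(p\vee n)}{n}.$$
- *Condition 3.* For positive constants $\kappa_1$ and $\kappa_2$, we have $\lambda_{\min}\{\operatorname{cov}\tilde{\mathbf y}(t)\}\ge\kappa_1$, and $\operatorname{var}e_i(t)\ge\kappa_1$ and $\operatorname{var}y_i(t)\le\kappa_2$ for all $i$.
- *Condition 4.* The vectors $\mathbf e(t)$, $t\in\mathbb Z$, are i.i.d. with mean zero, and one of the following holds.
  - (i) $\max_iE|e_i(t)|^{2r}\le C$ and $p=O(n^\beta)$, for constants $r>2$ and $0<\beta<(r-2)/4$.
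  - (ii) $\max_iE\exp\{\lambda_0|e_i(t)|^{2\alpha}\}\le C$ and $\log p=o(n^{\alpha/(2-\alpha)})$, for constants $\lambda_0>0$ and $0<\alpha\le1$.
- *Condition 5.* $\tau_0=O(1)$ and $\tau_{\max}=o\{(n/\log p)^{1/2}\}$.

Conditions 1, 1′ and 4 are unchanged. In particular, the coordinates of $\mathbf e(t)$ may depend on one another arbitrarily. The other conditions make explicit what the original argument uses.

The printed Condition 2 asks for a large coefficient anywhere in each row. The original proof needs it among the coefficients that a smaller neighborhood omits. We require this of one row only.

The printed Condition 3 concerns $\operatorname{cov}\mathbf y(t)$. The original proof passes to order one, which turns it into a condition on $\operatorname{cov}\tilde{\mathbf y}(t)$. Its Lemma 3 also divides by $\operatorname{var}e_i(t)$.

Condition 5 is the size convention. Guo et al. (2016, Remark 3) keep the true bandwidth fixed. Hu et al. state their Lemma 3 for finite $d$, and their proof of Theorem 2 treats $\tau_0$ as a constant. Some restriction is unavoidable, since a regression with $n-q$ independent columns has zero residual. Condition 5 holds whenever the candidate neighborhoods are bounded, and it also lets the largest candidates grow.

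**Theorem 1.** *Assume Conditions 2–5. Assume also either Condition 1′, or Condition 1 with the sensors in $\mathbb R^m$, where $m$ is fixed and the distance is given by any norm. Then $\Pr(\hat d=d_0)\to1$ as $n\to\infty$.*

Thus Condition 1 suffices for banded, lattice and spatial structures, and Condition 1′ covers arbitrary metric spaces. The same argument bounds the estimation error.

**Theorem 2.** *Under the assumptions of Theorem 1, for $l=1,\dots,q$,*

$$\|\hat A_l-A_l\|_F=O_P\{(p/n)^{1/2}\},\qquad \|\hat A_l-A_l\|_2=O_P\{(\log p/n)^{1/2}\}.$$

## 4 Case Study of the Conditions

In each case below, the printed Conditions 1, 2, 3 and 4 hold but Theorem 1 fails. Our own assumptions also hold, apart from the one named in the heading. We take $d_{\max}=2$ and $C_n=\log\log n$, with $q=1$ except in Case 2.

Cases 1, 2 and 4 each give two models, with $d_0=1$ and $d_0=2$, whose sample distributions merge in total variation. No estimator of $d_0$ can be consistent in both.

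*Case 1: Position of the signal.* Take two sensors at distance 2, standard normal innovations, and

$$A_1=\begin{pmatrix}1/2&c\\0&1/2\end{pmatrix},\qquad c\in\{0,1/n\}.$$

The diagonal entries satisfy the printed Condition 2. The Kullback–Leibler divergence between the two samples is $O(1/n)$.

*Case 2: Covariance of the stacked lags.* Take $q=2$, $D(1,2)=1$ and $D(1,3)=D(2,3)=2$. Let $e_1$ and $e_3$ be independent standard normal sequences, and set

$$y_1(t)=\tfrac12y_1(t-1)+e_1(t),\qquad y_2(t)=\tfrac14y_1(t-1)+e_1(t),$$

$$y_3(t)=\tfrac12y_3(t-1)+c\{y_1(t-1)-y_2(t-1)-\tfrac14y_1(t-2)\}+e_3(t).$$

The system is stable and $\operatorname{cov}\mathbf y(t)$ is nonsingular. The term in braces vanishes identically, so $c=0$ and $c=1$ give the same process.

*Case 3: Lower bound on the innovation variances.* Take $n$ independent, well separated blocks on a line. Each block has three sensors at consecutive integers, with

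$$y_k(t)=\tfrac12y_2(t-1)+e_k(t),\qquad k=1,2,3.$$

Thus $d_0=1$. The innovations are independent and symmetric, with the following magnitudes:

- $|e_1|=1$ with probability $1/n$, and $e_1=0$ otherwise;
- $|e_2|=1$;
- $|e_3|=\log n$ with probability $(\log n)^{-14}$, and $|e_3|=1$ otherwise.

Condition 4(i) holds with $r=7$ and $\beta=1$. A block has covariance $\frac13\mathbf 1\mathbf 1^T+\operatorname{cov}\mathbf e(t)$, whose eigenvalues lie between positive constants. By Chebyshev's inequality, the eigenvalues of its Gram matrix are of order $n$ with probability $1-O(1/n)$.

With probability of order $(\log n)^{-14}$, a block has in addition exactly one time $t_0\in\{2,\dots,n\}$ with $e_1(t_0)\ne0$, and $|e_3(t_0-1)|=\log n$. Hence some block has all these properties with probability tending to one.

In that block, $\mathrm{RSS}(d,1)=1-h_d$, where $h_d$ is the leverage of observation $t_0$. Since $|y_1|,|y_2|\le2$, we have $h_1=O(1/n)$, whereas $h_2$ is of order $(\log n)^2/n\gg\omega$. Therefore $\hat d=2$.

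*Case 4: Condition 1′ in a general metric space.* Take the levels $k=1,\dots,h$ of a binary tree, where $h=\lceil2\log n\rceil$ and level $k$ has $2^k$ sensors. Join each sensor $v$ to its sibling $v'$. Attach an extra sensor $o$ to $u$, one of the two sensors $u,u'$ of level 1. Use graph distance. All degrees are at most four. On the tree, set

$$y_v(t)=\begin{cases}\frac23\sum_{w\text{ child of }v}y_w(t-1)+e_v(t),&v\text{ not a leaf},\\[2pt] \frac18\{y_v(t-1)-y_{v'}(t-1)\}+e_v(t),&v\text{ a leaf}.\end{cases}$$

The innovations are independent random signs, centered within each level. All leaves also receive a common independent symmetric shock $\zeta(t)$, equal to $\pm1$ with total probability $(9/16)^h$ and zero otherwise. With an independent sign $e_o(t)$, the two models are

$$y_o(t)=\tfrac12y_u(t-1)+e_o(t)\qquad\text{and}\qquad y_o(t)=-\tfrac12y_{u'}(t-1)+e_o(t).$$

In both, $\|A_1\|_2=\sqrt8/3<1$ and $\|A_1\|_1=11/12<1$, and Condition 4(ii) holds.

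To check Condition 3, note that the tree dynamics preserve the vectors that are constant on levels, and also the vectors with zero level sums. The level means are

$$\mu_k(t)=(4/3)^{h-k}\zeta(t-h+k).$$

They are uncorrelated, have variances $(9/16)^k$, and contribute covariance eigenvalues $(9/8)^k\ge1$. The deviations from them are independent of $\zeta$ and have covariance between $\Pi$ and $9\Pi$, where $\Pi$ projects onto the vectors with zero level sums. So the tree series have covariance at least $I$ and variances at most 10. Appending $y_o$, which has bounded variance and its own innovation, preserves Condition 3.

Finally, $y_u+y_{u'}=2\mu_1$ vanishes at the times $0,\dots,n-1$ with probability at least $1-n(9/16)^h\to1$. On that event the two samples coincide.

## 5 Discussion

The proof of Theorem 1 uses randomness only through one bound on the sample second moments, and it uses stability only through $\sum_k\|\tilde A^k\|_\infty\le C$. It also gives two small extensions without change. Condition 4(i) can be relaxed to $\beta<(r-2)/2$. Under Condition 1′, Theorem 1 remains true with $\tau_0=o(C_n)$ in place of $\tau_0=O(1)$.

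### 5.1 Limitations

The splitting in Lemma 2 requires innovations that are independent over time, as in Condition 4. We do not treat true neighborhoods that grow faster than $o(C_n)$, and we do not claim that the bound on $\tau_{\max}$ is sharp.

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 1535–1567.

Bhattacharjee, M. and Bose, A. (2014). Estimation of autocovariance matrices for infinite dimensional vector linear process. *J. Time Ser. Anal.* 35, 262–281.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* 103, 889–903.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

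Hu, Z., Ranganathan, S., Shao, Y. and Deng, X. (2022). Neighborhood VAR: Efficient estimation of multivariate timeseries with neighborhood information. arXiv:2209.08421.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *J. Econometrics* 186, 325–344.

Mendes, E. F. and Lopes, F. (2023). Concentration inequalities for high-dimensional linear processes with dependent innovations. arXiv:2307.12395.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* 14, 51–64.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Ann. Statist.* 20, 971–1001.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika* 108, 469–489.

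Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Ann. Statist.* 45, 1096–1123.

Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N. and Pappas, G. J. (2023). A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.

## Appendix A. Proofs of the Theorems

Throughout, $n$ is large, $N=n-q$ and $\epsilon=(\log p/n)^{1/2}$. Put $x(t)=\tilde{\mathbf y}(t-1)$, so that $y_i(t)=a_i^Tx(t)+e_i(t)$. With sums over $q<t\le n$, define

$$\hat\Sigma=\frac1N\sum_tx(t)x(t)^T,\qquad g_i=\frac1N\sum_tx(t)e_i(t),\qquad \hat\sigma_i^2=\frac1N\sum_te_i(t)^2.$$

Their means are $\operatorname{cov}x(t)$, $0$ and $\operatorname{var}e_i(t)$. Let $\Delta$ be the largest absolute deviation of any entry of these quantities from its mean. Lemma 3, proved in Appendix B, gives $E\Delta\le C\epsilon$.

### A.1 Proof of Theorem 1

Put $K=16q/\kappa_1^2$. By Markov's inequality, Condition 5 and $C_n\to\infty$, the event

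$$\mathcal E=\{q\tau_{\max}\Delta\le\kappa_1/8,\quad K(1+\tau_0)\Delta^2<\omega\}$$

has probability tending to one. We show that $\hat d=d_0$ on $\mathcal E$. On this event $\kappa_1/2\le\hat\sigma_i^2\le2\kappa_2$, because $\kappa_1\le\operatorname{var}e_i(t)\le\operatorname{var}y_i(t)\le\kappa_2$.

Fix $i$ and $d$. The error $v=\hat a_i(d)-a_i$ is supported on the set $S$ of lags of the series in $\mathcal N_i^{d\vee d_0}$. This set has size $s=q\tau_i^{d\vee d_0}\le q\tau_{\max}$, so

$$v^T\hat\Sigma v\ge\kappa_1\|v\|^2-\Delta\Big(\sum_j|v_j|\Big)^2\ge(\kappa_1-s\Delta)\|v\|^2\ge\frac{\kappa_1}2\|v\|^2.$$

The residual at time $t$ is $e_i(t)-v^Tx(t)$. Let $g_{i,S}$ be the restriction of $g_i$ to $S$. Since $2|v^Tg_i|\le\frac{\kappa_1}4\|v\|^2+\frac4{\kappa_1}\|g_{i,S}\|^2$, we obtain

$$\frac{\mathrm{RSS}(d,i)}N-\hat\sigma_i^2=v^T\hat\Sigma v-2v^Tg_i\ \ge\ \frac{\kappa_1}4\|v\|^2-\frac4{\kappa_1}\|g_{i,S}\|^2.\tag{3}$$

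The true coefficients are admissible at distance $d_0$, so

$$\mathrm{RSS}(d_0,i)\le N\hat\sigma_i^2.\tag{4}$$

Put $c=\kappa_1/(8\kappa_2)$ and $w=8s\Delta^2/\kappa_1^2\le1/8$. Dividing (3) by $\hat\sigma_i^2$ and using $\|g_{i,S}\|^2\le s\Delta^2$ gives

$$\frac{\mathrm{RSS}(d,i)}{N\hat\sigma_i^2}\ge1+c\|v\|^2-w\ge(1+c\|v\|^2)e^{-2w}>0.$$

Together with (4), this yields, for every $i$ and $d$,

$$\mathrm{BIC}(d,i)-\mathrm{BIC}(d_0,i)\ \ge\ \log(1+c\|v\|^2)-K\tau_i^{d\vee d_0}\Delta^2+\omega(\tau_i^d-\tau_i^{d_0}).\tag{5}$$

*Let $d>d_0$.* If $\tau_i^d=\tau_i^{d_0}$, the two regressions coincide, so $d$ is not the smallest minimizer. Otherwise $\tau_i^d\le(1+\tau_0)(\tau_i^d-\tau_i^{d_0})$, and the right side of (5) is at least

$$(\tau_i^d-\tau_i^{d_0})\{\omega-K(1+\tau_0)\Delta^2\}>0.$$

Thus $\hat d_i\le d_0$ for every $i$.

*Let $d<d_0$ and $i=i_*$.* The fit sets the coefficients in Condition 2 to zero, so $\|v\|\ge\gamma$. The right side of (5) is then at least

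$$\log(1+c\gamma^2)-2\omega\tau_{i_*}^{d_0}.$$

This is positive for large $n$, because $\gamma\le\|\tilde A\|_\infty\le C$ by Lemma 1, while $\gamma^2\gg\omega\tau_{i_*}^{d_0}$. Thus $\hat d_{i_*}\ge d_0$, and $\hat d=d_0$. $\square$

### A.2 Proof of Theorem 2

On $\mathcal E$ we have $\hat d=d_0$. Let $S_i$ be the set $S$ for row $i$ and $d=d_0$. By (3) and (4),

$$\|\hat a_i(d_0)-a_i\|\le\frac4{\kappa_1}\|g_{i,S_i}\|.\tag{6}$$

Since $e_i(t)$ is centered and independent of the past, the summands of $g_i$ are uncorrelated. Hence

$$E\sum_i\|g_{i,S_i}\|^2\le pq\tau_0\kappa_2^2/N.$$

The Frobenius bound follows from (6) and Markov's inequality.

By (6), every entry of $B=\hat A_l-A_l$ is at most $C\Delta$ in absolute value. Since the distance is symmetric, each row and each column of $B$ has at most $\tau_0$ nonzero entries. Therefore, on $\mathcal E$,

$$\|B\|_2\le(\|B\|_1\|B\|_\infty)^{1/2}\le C\tau_0\Delta=O_P(\epsilon).\qquad\square$$

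## Appendix B. Technical lemmas

The assumptions of Theorem 1 are in force.

**Lemma 1.** $\sum_{k\ge0}\|\tilde A^k\|_\infty\le C$.

*Proof.* Under Condition 1′, submultiplicativity gives $\|\tilde A^k\|_\infty\le C\delta^k$, which suffices.

Under Condition 1, it gives $\|\tilde A^k\|_2\le C\delta^k$. A row of $\tilde A^k$ belonging to sensor $i$ involves only sensors in $\mathcal N_i^{kd_0}$. Choose a maximal subset of these sensors with mutual distances greater than $d_0$. Comparing volumes of balls in $\mathbb R^m$ shows that it has at most $(2k+1)^m$ members. Their $d_0$-neighborhoods cover $\mathcal N_i^{kd_0}$, so the row has at most $q\tau_0(2k+1)^m$ nonzero entries. By Cauchy–Schwarz, $\|\tilde A^k\|_\infty\le C(2k+1)^{m/2}\delta^k$, which is summable. $\square$

**Lemma 2.** *For integers $k,l\ge0$, let*

$$W_{kl}=\frac1N\sum_{t=q+1}^n\big\{\mathbf e(t-k)\mathbf e(t-l)^T-E\,\mathbf e(t-k)\mathbf e(t-l)^T\big\}.$$

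*Then $E|W_{kl}|_{\max}\le C\epsilon$, uniformly in $k$ and $l$.*

*Proof.* We first choose a level $b$ such that every $Z=e_u(t)^2$ satisfies

$$E\big[Z^2e^{\epsilon(Z\wedge b)}\big]\le C,\qquad p\,E\big[Z\mathbf 1(Z>b)\big]\le C\epsilon.\tag{7}$$

Under Condition 4(i), take $b=1/\epsilon$. The first bound is immediate. The second follows from $E[Z\mathbf 1(Z>b)]\le C\epsilon^{r-1}$ and $p\epsilon^{r-2}\to0$.

Under Condition 4(ii), put $L=\log(p\vee n)$ and take $b=(4L/\lambda_0)^{1/\alpha}$. Then

$$\epsilon b^{1-\alpha}\le C\{L^{(2-\alpha)/\alpha}/n\}^{1/2}\to0.$$

Hence $\epsilon(Z\wedge b)\le\epsilon b^{1-\alpha}Z^\alpha\le\lambda_0Z^\alpha/2$, which gives the first bound. The second follows from

$$pE[Z\mathbf 1(Z>b)]\le pe^{-\lambda_0b^\alpha/2}E[Ze^{\lambda_0Z^\alpha/2}]\le Cpe^{-2L}\le C/n.$$

If $k=l$, the summands of $W_{kl}$ are independent. If $k\ne l$, divide the times into two classes by the parity of $\lfloor t/|k-l|\rfloor$. No two times in one class differ by $|k-l|$, so the summands within a class are independent. It therefore suffices to show, for a set $T$ of at most $n$ times with independent summands, that

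$$E\max_{u,v}\Big|\sum_{t\in T}(\xi_t^{uv}-E\xi_t^{uv})\Big|\le Cn\epsilon,\qquad \xi_t^{uv}=e_u(t-k)e_v(t-l).\tag{8}$$

Let $\eta_t^{uv}=\xi_t^{uv}\mathbf 1(|\xi_t^{uv}|\le b)$. We have $|\xi_t^{uv}|\le e_u(t-k)^2\vee e_v(t-l)^2$. The two bounds in (7) therefore give, respectively,

$$E\big[(\eta_t^{uv})^2e^{\epsilon|\eta_t^{uv}|}\big]\le C,\qquad E\max_{u,v}|\xi_t^{uv}-\eta_t^{uv}|\le2p\max_uE\big[e_u(t)^2\mathbf 1\{e_u(t)^2>b\}\big]\le C\epsilon.$$

By the second of these, replacing $\xi$ with $\eta$ changes the left side of (8) by at most $Cn\epsilon$. By the first, together with $e^z\le1+z+z^2e^{|z|}$ and $1+z\le e^z$,

$$E\exp\{\pm\epsilon(\eta_t^{uv}-E\eta_t^{uv})\}\le e^{C\epsilon^2}.$$

Let $M=\max_{u,v}|\sum_{t\in T}(\eta_t^{uv}-E\eta_t^{uv})|$. Bound $e^{\epsilon M}$ by the sum over $u$, $v$ and both signs. Jensen's inequality and independence then give

$$e^{\epsilon EM}\le Ee^{\epsilon M}\le2p^2e^{Cn\epsilon^2}.$$

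Since $\log(2p^2)\le3n\epsilon^2$, it follows that $EM\le Cn\epsilon$. This proves (8). $\square$

**Lemma 3.** $E\Delta\le C\epsilon$.

*Proof.* Stack $x(t)$ and $\mathbf e(t)$ into $z(t)$. Then

$$z(t)=\sum_{k\ge0}\Psi_k\mathbf e(t-k),\qquad \Psi_0=\binom0{I_p},\qquad \Psi_k=\binom{\tilde A^{k-1}J}0\quad(k\ge1).$$

By Lemma 1, $\sum_k\|\Psi_k\|_\infty\le C$, so the series converges absolutely, both almost surely and in $L^2$. Every deviation in the definition of $\Delta$ is an entry of

$$\frac1N\sum_t\{z(t)z(t)^T-Ez(t)z(t)^T\}=\sum_{k,l\ge0}\Psi_kW_{kl}\Psi_l^T.$$

Since $|\Psi_kW_{kl}\Psi_l^T|_{\max}\le\|\Psi_k\|_\infty\|\Psi_l\|_\infty|W_{kl}|_{\max}$, Lemma 2 gives

$$E\Delta\le\Big(\sum_k\|\Psi_k\|_\infty\Big)^2\sup_{k,l}E|W_{kl}|_{\max}\le C\epsilon.\qquad\square$$
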